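# A short proof of West's theorem on marginalisation consistency

Claude

*Autonomous unpublished manuscript*

## SUMMARY

West's theorem identifies the kernel density estimates that are consistent under marginalisation: up to scale, the kernel is Laplacian and the window width is proportional to $n^{-1/2}$. A short proof is given for symmetric kernels of finite variance, a condition implied by the series expansion assumed in the original proof. The argument rests on one sequence that tends to zero but cannot decrease in absolute value. With no regularity condition at all the statement is false, and a second elementary argument supplies the correct version. The consistent symmetric kernels are then exactly the Linnik densities of index $0<\alpha\le2$, with window widths proportional to $n^{-1/\alpha}$.

*Some key words:* Characteristic functions; Kernel density estimation; Laplacian kernels; Linnik kernels; Marginalisation consistency

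## 1. GENERAL COMMENTS

A kernel density estimate can be read as a forecast of the next observation. If successive forecasts are to come from an exchangeable model, then tomorrow's forecast, averaged over the observation still to be made, must equal today's. West (1991) called this marginalisation consistency, and concluded that it forces a Laplacian kernel with squared window width $b/n$. In current terminology, the condition makes the predictive distributions a martingale.

One point about hypotheses must be settled first. In the discussion paper version, which is followed here, West's statement restricts the kernel only to be a symmetric density. His proof assumes in addition that the reciprocal of its characteristic function has a Taylor expansion at zero. Hilbert et al. (2026, Theorem 2.2) include this assumption when they quote the result. Some such assumption is necessary, since the statement without it has counterexamples. Theorem 1 below proves both directions of West's theorem under the weaker assumption of finite variance. Theorem 2 treats all symmetric kernels, and so finds every exception to the unrestricted statement.

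The use of characteristic functions and the recursion (4) below are due to West, as is the passage to reciprocals in §3. The closest other work concerns geometric random sums. Hahn (2015, §3.1) obtains such sums by solving the consistency condition backwards from a normal kernel. The Laplace and Linnik laws have well-known characterisations by stability under geometric summation; see Klebanov, Maniya & Melamed (1984), Lin (1994) and Kotz, Kozubowski & Podgórski (2001). The solutions of (4) are therefore familiar in that theory, as are the devices of shrinking the argument of a characteristic function to zero and of using incommensurable periods. The one-step conditional mean of the empirical characteristic function, with which the proof opens, is also exploited by Hilbert et al. (2026). No result of these papers is assumed here.

What is offered is a shorter route. West separates the terms of a density identity by sending observations to infinity, transforms the resulting convolution equation, and takes reciprocals. He then matches infinitely many Taylor coefficients, and finally eliminates a family of spurious solutions. The route through geometric sums needs a characterisation or limit theorem for those sums, and a direct treatment of reciprocals needs an argument that the characteristic function has no zeros. The proof of Theorem 1 has none of these steps. It uses only the second-order behaviour of a characteristic function at zero, and the fact that its values do not exceed one.

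## 2. MARGINALISATION CONSISTENCY

Let $f$ be a probability density symmetric about zero, and let $\sigma_1,\sigma_2,\ldots$ be positive constants. For data $\mathbf x_n=(x_1,\ldots,x_n)$, the kernel estimate is

$$
f_n(x\mid \mathbf x_n)=\frac1{n\sigma_n}\sum_{j=1}^n f\Big(\frac{x-x_j}{\sigma_n}\Big). \tag{1}
$$

*Marginalisation consistency* means that, for every $n\ge2$ and every $\mathbf x_{n-1}$,

$$
f_{n-1}(x\mid \mathbf x_{n-1})=\int_{-\infty}^{\infty} f_n(x\mid \mathbf x_n)\,f_{n-1}(x_n\mid \mathbf x_{n-1})\,dx_n . \tag{2}
$$

This is an equality of densities, required for almost every $x$. If $f$ is bounded and continuous, as the Laplacian density is, both sides are continuous and the equality then holds for every $x$.

Replacing $f(x)$ by $cf(cx)$ and each $\sigma_n$ by $c\sigma_n$, for $c>0$, leaves (1) unchanged. The phrase *up to scale* refers to this freedom.

Write $\gamma$ for the characteristic function of $f$, and $v\in(0,\infty]$ for its variance. By symmetry $\gamma$ is real, with $\gamma\le1$, and

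$$
\frac{1-\gamma(u)}{u^2}=\int_{-\infty}^\infty\frac{1-\cos ux}{u^2}\,f(x)\,dx\;\longrightarrow\;\frac v2\qquad(u\to0). \tag{3}
$$

This standard limit follows from dominated convergence if $v$ is finite, and from Fatou's lemma otherwise. West's assumption $1/\gamma(u)=1+a_1u^2+\cdots$ makes the limit equal to $a_1$, so it implies that $v$ is finite.

**Theorem 1.** *Let $f$ be a symmetric density with finite variance. Then marginalisation consistency holds if, and only if, up to scale,*

$$
f(x)=\tfrac12e^{-|x|},\qquad \sigma_n^2=b/n\quad(n\ge1),
$$

*for some $b>0$.*

**Proof.** Put $\gamma_n=\gamma(\sigma_nt)$ and $\phi=(n-1)^{-1}\sum_{j<n}e^{itx_j}$. The densities $f_{n-1}$ and $f_n$ have characteristic functions

$$
\gamma_{n-1}\phi\qquad\text{and}\qquad \gamma_n\{(n-1)\phi+e^{itx_n}\}/n,
$$

and the integration in (2) replaces $e^{itx_n}$ by its mean $\gamma_{n-1}\phi$. Both sides of (2) thus acquire the factor $\phi$, which equals one when the data are all zero. Hence consistency is equivalent to

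$$
(n-\gamma_n)\,\gamma_{n-1}=(n-1)\,\gamma_n\qquad(n\ge2,\ t\in\mathbb R). \tag{4}
$$

Choose the scale so that $v=2$, giving $\gamma(u)=1-u^2+o(u^2)$. The terms in $t^2$ of (4) yield $n\sigma_n^2=(n-1)\sigma_{n-1}^2$. In either direction of the theorem, therefore, we may take $\sigma_n^2=b/n$.

Now fix $t$ and let

$$
d_n=(n+bt^2)\,\gamma_n-n .
$$

Multiplying (4) by $n-1+bt^2$ and subtracting $(n-1)(n-\gamma_n)$ from each side gives the equivalent equation

$$
(n-\gamma_n)\,d_{n-1}=(n-1)\,d_n . \tag{5}
$$

If $f$ is Laplacian, then $\gamma(u)=1/(1+u^2)$, every $d_n$ is zero, and (5) holds.

Conversely, suppose that (5) holds. Since $\gamma_n\le1$, we have $|d_1|\le|d_2|\le\cdots$. But $\gamma_n=1-bt^2/n+o(1/n)$, so $d_n\to0$. Hence $d_1=0$, that is, $\gamma(b^{1/2}t)=1/(1+bt^2)$. As $t$ was arbitrary, $f$ is Laplacian. $\diamond$

In particular, no choice of window widths makes the normal kernel, or any symmetric kernel of bounded support, consistent. Nor does it help to exempt small samples. If (2) is required only for $n>m$, the same proof gives $\sigma_n^2=b/n$ for $n\ge m$ and $d_m=0$, so a symmetric kernel of finite variance must again be Laplacian.

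## 3. KERNELS WITHOUT MOMENT CONDITIONS

This section is not needed for Theorem 1. It shows exactly what happens when the variance is unrestricted.

For $0<\alpha\le2$, the *Linnik density* of index $\alpha$ is the symmetric density with characteristic function $1/(1+|t|^\alpha)$. Its existence follows from the classical fact that $e^{-|t|^\alpha}$ is the characteristic function of a symmetric stable variable $S$ with a density (Feller, 1971, Chapter XVII). Indeed, let $W$ be a standard exponential variable independent of $S$, as in Devroye (1990). Then $W^{1/\alpha}S$ has a symmetric density, and its characteristic function is

$$
\int_0^\infty e^{-w|t|^\alpha}e^{-w}\,dw=\frac1{1+|t|^\alpha}.
$$

The index $\alpha=2$ gives the Laplacian density. By (3), every smaller index gives infinite variance.

**Theorem 2.** *Let $f$ be any symmetric density. Then marginalisation consistency holds if, and only if, up to scale,*

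$$
\gamma(t)=\frac1{1+|t|^\alpha},\qquad \sigma_n^\alpha=b/n\quad(n\ge1),
$$

*for some $0<\alpha\le2$ and $b>0$.*

**Proof.** The equivalence of consistency with (4) used no moments. The stated kernels and widths give $\gamma_n=n/(n+b|t|^\alpha)$, which satisfies (4).

Conversely, assume (4) and put $r=\sigma_2/\sigma_1$. The case $n=2$ reads

$$
\{2-\gamma(rt)\}\,\gamma(t)=\gamma(rt).
$$

If $r=1$, then $\gamma^2=\gamma$, so $\gamma\equiv1$ by continuity, which is impossible for a density. Thus $r\ne1$. The same equation shows that the zeros of $\gamma$ are preserved under multiplication by $r$ and by $1/r$. They cannot accumulate at the origin, so there are none. Since also $\gamma(t)<1$ for $t\neq0$, the function $\psi=1/\gamma-1$ is continuous and positive on $(0,\infty)$.

Dividing (4) by $\gamma_{n-1}\gamma_n$ shows that $n\psi(\sigma_nt)$ does not depend on $n$. Define the real number $\alpha\ne0$ by $r^\alpha=1/2$, and put $b=\sigma_1^\alpha$ and $h(t)=\psi(t)/t^\alpha$ for $t>0$. Then

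$$
n\sigma_n^\alpha\,h(\sigma_nt)=b\,h(\sigma_1t)\qquad(n\ge1,\ t>0). \tag{6}
$$

At $n=2$ this says $h(rt)=h(t)$. So $h$ takes all its values on the closed interval with endpoints $1$ and $r$, and its supremum is finite and positive. Taking suprema over $t$ in (6) gives $n\sigma_n^\alpha=b$.

Equation (6) now becomes $h(n^{-1/\alpha}t)=h(t)$ for all $n$ and $t$. Hence $h(q^{1/\alpha})=h(1)$ for every positive rational $q$, and by continuity $h$ is a constant $c>0$. By symmetry, $\gamma(t)=1/(1+c|t|^\alpha)$ for $t\ne0$.

Continuity at zero requires $\alpha>0$, and positivity of the limit in (3) requires $\alpha\le2$. A change of scale makes $c=1$, and alters only the constant $b$ in the widths. $\diamond$

For example, the Linnik kernel of index $3/2$ with $\sigma_n=n^{-2/3}$ is consistent but not Laplacian. Its characteristic function is integrable, so the kernel is bounded and continuous, and (2) holds at every point. More generally, Theorem 2 shows that three properties of a consistent estimate with symmetric kernel are equivalent: the kernel has finite variance, the kernel is Laplacian, and the window width is proportional to $n^{-1/2}$. Theorem 1 therefore covers every consistent estimate for which West's conclusion is true.
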